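\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\permB}{\perm_{\mathrm{B},2}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Double-Edge-Based Analysis of the Degree-2 Bethe Permanent of Block-Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the degree-$2$ Bethe permanent of a positive matrix, which is defined through an average over double covers. For block-structured matrices, Wu and Vontobel found the asymptotic ratio of the permanent to this quantity by means of analytic combinatorics in several variables. In this paper, we give a short probabilistic proof of their theorem. We compare the average of the permanents of the covers with the permanent of the average cover. The two differ by a factor of two per double edge, and both can be expressed through independent random labels attached to the rows. A local central limit estimate, which we prove, and Hoeffding's inequality then give the result. No generating functions, singularity analysis, or contour deformations are needed. The proof also shows that only the columns have to be arranged in blocks.
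\end{abstract}

\section{Introduction}
\label{sec:intro}

For a matrix $\matr{A}=(a_{r,c})\in\R_{>0}^{n\times n}$, call $\prod_{r} a_{r,\sigma(r)}$ the weight of a permutation $\sigma$ of $[n]\defeq\{1,\dots,n\}$. The sum of all weights is the permanent,
\begin{align}
  \perm(\matr{A})\defeq\sum_{\sigma}\prod_{r\in[n]}a_{r,\sigma(r)} .
\end{align}
Because this sum is hard to evaluate, it is often replaced by the efficiently computable Bethe permanent~\cite{V13}. The ratio of the two lies between $1$ and $2^{n/2}$~\cite{Gurvits,AR}. Sharper information is of interest for matrices with few distinct columns, which arise in pattern maximum likelihood (PML) estimation~\cite{V12,ACSS}.

An intermediate quantity between the permanent and the Bethe permanent is the degree-$2$ Bethe permanent~\cite{V13}. Let $\matr{A}^{\uparrow}$ be the random double cover of $\matr{A}$, i.e., the $2n\times2n$ matrix in which each entry $a_{r,c}$ is replaced by $a_{r,c}$ times an independent, uniformly chosen $2\times2$ permutation matrix. Then
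\begin{align}
  \permB(\matr{A})\defeq\sqrt{\E\bigl[\perm(\matr{A}^{\uparrow})\bigr]} .
  \label{eq:def}
\end{align}

Ng and Vontobel~\cite{NV} expressed~\eqref{eq:def} through the cycles formed by pairs of permutations, and showed that $\perm(\matr{A})/\permB(\matr{A})\sim\sqrt[4]{\pi n/\e}$ for the all-one matrix. Wu and Vontobel~\cite[Theorem~6]{WV} extended this to matrices made of $m\times m$ constant blocks, for which
\begin{align}
  \frac{\perm(\matr{A})}{\permB(\matr{A})}
  \sim\sqrt[4]{\frac{\pi n}{\e}}\cdot
  \prod_{i=2}^{m}\sqrt[4]{\frac{\e^{-\rho_i}}{1-\rho_i}} ,
  \label{eq:main}
\end{align}
with the spectral ratios $\rho_i\in[0,1)$ of Definition~\ref{def:critical} below. Their proof, which is the only one known to us, turns the cycle formula of~\cite{NV} into two generating functions in $2m$ variables. To extract coefficients, it removes an invariant direction from a Cauchy integral, deforms the contour near the singular variety, and combines a saddle-point expansion with a Hankel integral around a branch point.

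The contribution of this paper is an elementary proof of~\eqref{eq:main} that starts directly from~\eqref{eq:def}. Let $\bar{\matr{A}}\defeq\E[\matr{A}^{\uparrow}]$ be the average cover. We use the factorization
\begin{align}
  \frac{\perm(\matr{A})^2}{\permB(\matr{A})^2}
  =\frac{\perm(\matr{A})^2}{\perm(\bar{\matr{A}})}\cdot
   \frac{\perm(\bar{\matr{A}})}{\permB(\matr{A})^2} ,
  \label{eq:split}
\end{align}
whose two factors account for the two kinds of terms in~\eqref{eq:main}.
\begin{itemize}
  \item The first factor contains only ordinary permanents. One Gaussian estimate, used at sizes $n$ and $2n$, shows that it is asymptotic to $\sqrt{\pi n/\prod_{i\ge2}(1-\rho_i)}$.
  \item The second factor equals $1/\E[2^{d}]$, where $d$ counts the double edges of a random permutation. A direct count shows that it is asymptotic to $\e^{-(1+\rho_2+\dots+\rho_m)/2}$.
\end{itemize}

Several ingredients have precedents. Huang, Kashyap, and Vontobel~\cite{HKV} studied $\sqrt{\perm(\bar{\matr{A}})}$ as the degree-$2$ scaled Sinkhorn permanent, and Lemma~\ref{lem:double} can also be read off from their monomial expansions. Correcting a count of pairings for its double edges is the classical method for enumerating regular matrices and graphs~\cite{BBK,Bollobas}. The permanent estimate~\eqref{eq:perm} is a case of a formula of McCullagh~\cite{McC}; see~\cite{DW} for a recent derivation. For equal block sizes, Ottolini and Starr~\cite{OS} proved it by summing over tables of block counts, and our adjugate computation resembles theirs. The Fourier argument in Appendix~\ref{app:perm} is the textbook proof of the local central limit theorem (for count vectors, see also~\cite[Appendix~C]{FLLJ}). Passing concentration bounds from an independent model to a conditioned one is likewise standard; see, e.g.,~\cite{DLP}. Our proof does not rely on any result of these papers, or of~\cite{NV,WV}.

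The paper proceeds as follows:
\begin{itemize}
  \item In Section~\ref{sec:background}, we relate double covers to double edges and list the classical facts that we use.
  \item In Section~\ref{sec:model}, we describe the block model by independent labels and derive~\eqref{eq:main}.
  \item In Section~\ref{sec:check}, we check the exact identities on small matrices, and in Section~\ref{sec:conclusion} we conclude.
  \item Three short appendices contain the remaining proofs.
\end{itemize}

\noindent\textbf{Notation.}
We write $a(n)\sim b(n)$ if $a(n)/b(n)\to1$. Square roots of vectors are taken entrywise. For a vector $\bm{\ell}$ of positive integers, $\bm{\ell}!\defeq\prod_j\ell_j!$ and $\bm{\ell}^{\bm{\ell}}\defeq\prod_j\ell_j^{\ell_j}$. The letters $r,c$ index rows and columns, and $i,j$ index their types.

\section{Background:\\ Double Covers, Double Edges, and Scaling}
\label{sec:background}

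\subsection{Double covers and double edges}

Index the rows and columns of $\matr{A}^{\uparrow}$ and $\bar{\matr{A}}$ by $[n]\times[2]$, and call $(r,1)$ and $(r,2)$ \emph{twins}. The matrix $\bar{\matr{A}}$ consists of $2\times2$ cells, and all four entries of cell $(r,c)$ equal $a_{r,c}/2$. A \emph{double edge} of a permutation $\sigma$ of $[n]\times[2]$ is a pair of twin rows that $\sigma$ maps onto a pair of twin columns. Let $d(\sigma)$ be the number of double edges.

The \emph{Gibbs distribution} of a positive square matrix gives each permutation a probability proportional to its weight.

\begin{lemma}
\label{lem:double}
If $\sigma$ follows the Gibbs distribution of $\bar{\matr{A}}$, then
\begin{align}
  \permB(\matr{A})^2=\perm(\bar{\matr{A}})\cdot\E\bigl[2^{d(\sigma)}\bigr].
\end{align}
\end{lemma}

\begin{proof}
A fixed permutation $\sigma$ selects zero, one, or two positions in cell $(r,c)$, the last case being a double edge. In the last two cases, exactly one of the two $2\times2$ permutation matrices has ones at all selected positions. Hence the product of the selected entries of $\matr{A}^{\uparrow}$ has mean $1$, $a_{r,c}/2$, or $a_{r,c}^2/2$, respectively. For $\bar{\matr{A}}$, the product is $1$, $a_{r,c}/2$, or $a_{r,c}^2/4$. As the cells are independent, the mean weight of $\sigma$ in $\matr{A}^{\uparrow}$ is $2^{d(\sigma)}$ times its weight in $\bar{\matr{A}}$. Now sum over $\sigma$.
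\end{proof}

\subsection{Scaling and classical facts}

A \emph{scaling} of $\matr{A}$ is a matrix $\matr{D}_1\matr{A}\matr{D}_2$, where $\matr{D}_1,\matr{D}_2$ are diagonal with positive diagonal entries. Scaling multiplies $\perm(\matr{A})$ by $\det(\matr{D}_1\matr{D}_2)$ and $\perm(\matr{A}^{\uparrow})$ by the square of this number. It therefore preserves $\perm(\matr{A})/\permB(\matr{A})$.

Besides Stirling's formula, we use three classical facts.
\begin{itemize}
  \item \emph{Sinkhorn's theorem}~\cite{Sinkhorn}: exactly one scaling of a positive square matrix is doubly stochastic.
  \item \emph{The Perron--Frobenius theorem}: the largest eigenvalue of a symmetric matrix with positive entries is simple, it has a positive eigenvector, and no other eigenvalue has one.
  \item \emph{Hoeffding's inequality}~\cite{Hoeffding}: if $W$ is a sum of $n$ independent random variables with values in $[0,b]$, then $\Pr(|W-\E W|\ge\varepsilon)\le2\exp(-2\varepsilon^2/(nb^2))$ for $\varepsilon>0$.
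\end{itemize}

\section{Block-Constant Model and Random Labels}
\label{sec:model}

We first recall the setting of~\cite{WV} and the definition of the spectral ratios given there.

\begin{assumption}
\label{ass:block}
Fix $m\ge1$ and $\matr{B}=(b_{i,j})\in\R_{>0}^{m\times m}$. For each $n$, let $\bm{k},\bm{\ell}\in\mathbb{Z}_{>0}^m$ both have sum $n$, and suppose that $k_i/n\to\alpha_i>0$ and $\ell_j/n\to\beta_j>0$ as $n\to\infty$. The $n\times n$ matrix $\matr{A}=\matr{A}(\matr{B},\bm{k},\bm{\ell})$ has $k_i$ rows of type $i$ and $\ell_j$ columns of type $j$. Its entry in a row of type $i$ and a column of type $j$ is $b_{i,j}$.
\end{assumption}

\begin{definition}
\label{def:critical}
For $\bm{t},\bm{u}\in\R_{>0}^m$, let
\begin{align*}
  \matr{G}\defeq\diag(\bm{t})^{1/2}\,\matr{B}\,\diag(\bm{u})^{1/2},
  \quad
  \matr{S}(\bm{t},\bm{u})\defeq\matr{G}^{\T}\matr{G},
\end{align*}
and let $\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $\matr{S}(\bm{t},\bm{u})$. The point $(\bm{t},\bm{u})$ is \emph{critical} if, for some $\eta>0$ and all $i,j\in[m]$,
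\begin{align}
  \lambda_1=1,\quad
  k_i=\eta\,\frac{\partial\lambda_1}{\partial\log t_i},\quad
  \ell_j=\eta\,\frac{\partial\lambda_1}{\partial\log u_j}.
  \label{eq:critical}
\end{align}
The \emph{spectral ratios} are the values $\rho_i\defeq\lambda_i/\lambda_1$ at a critical point. They may depend on $n$.
\end{definition}

After scaling, the matrix $\matr{A}$ takes the following form, in which row types no longer appear.

\begin{definition}
\label{def:admissible}
Let $\delta>0$. An $n\times m$ matrix $\matr{P}=(p_{r,j})$ is \emph{$\delta$-admissible} if its entries are at least $\delta$, its row sums are $1$, and its column sums $\ell_1,\dots,\ell_m$ are integers. In particular, $\ell_j\ge\delta n$. Let $\matr{Q}(\matr{P})$ be the doubly stochastic $n\times n$ matrix that has $\ell_j$ columns of type $j$, each equal to $(p_{r,j}/\ell_j)_{r\in[n]}$. With $\matr{L}\defeq\diag(\bm{\ell})$, put
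\begin{align}
  \matr{S}_{\matr{P}}\defeq\matr{L}^{-1/2}\matr{P}^{\T}\matr{P}\matr{L}^{-1/2}.
\end{align}
\end{definition}

The matrix $\matr{S}_{\matr{P}}$ is positive semi-definite, has positive entries, and fixes $\sqrt{\bm{\ell}}$. Its eigenvalues can thus be written as $1=\rho_1>\rho_2\ge\dots\ge\rho_m\ge0$, and we set
\begin{align}
  \Delta\defeq\prod_{i=2}^m(1-\rho_i),\quad
  \tau\defeq\sum_{i=1}^m\rho_i=\sum_{r,j}\frac{p_{r,j}^2}{\ell_j},
  \label{eq:tau}
\end{align}
where the last sum is $\tr(\matr{S}_{\matr{P}})$. The next lemma shows that the two uses of $\rho_i$ agree.

\begin{lemma}
\label{lem:scaling}
Under Assumption~\ref{ass:block}, a critical point exists. For every critical point $(\bm{t},\bm{u})$, there is a $\delta$-admissible $\matr{P}$ such that $\matr{Q}(\matr{P})$ is a scaling of $\matr{A}$ and $\matr{S}_{\matr{P}}=\matr{S}(\bm{t},\bm{u})$. Here $\delta>0$ does not depend on $n$.
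\end{lemma}

\begin{proof}
See Appendix~\ref{app:scaling}.
\end{proof}

Given a $\delta$-admissible $\matr{P}$, attach independent \emph{labels} $Y_1,\dots,Y_n\in[m]$ to the rows, with $\Pr(Y_r=j)=p_{r,j}$. Let $\mathcal{E}$ be the event that each label $j$ occurs exactly $\ell_j$ times, which is its expected number of occurrences.

\begin{lemma}
\label{lem:labels}
The matrix $\matr{Q}=\matr{Q}(\matr{P})$ satisfies
\begin{align}
  \perm(\matr{Q})=\frac{\bm{\ell}!}{\bm{\ell}^{\bm{\ell}}}\cdot\Pr(\mathcal{E}).
  \label{eq:labels}
\end{align}
Its Gibbs distribution is obtained by drawing the labels conditionally on $\mathcal{E}$ and then, independently for each $j$, matching the rows labeled $j$ to the columns of type $j$ uniformly at random.
\end{lemma}

\begin{proof}
For a permutation $\sigma$, let $y_r$ be the type of column $\sigma(r)$. The weight of $\sigma$ is $\prod_r p_{r,y_r}/\bm{\ell}^{\bm{\ell}}$. The sequences $(y_r)$ that arise are those in $\mathcal{E}$, and each arises from exactly $\bm{\ell}!$ permutations, one for every choice of the $m$ matchings.
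\end{proof}

The average cover belongs to the same family. Indeed, let $\bar{\matr{P}}$ be obtained by repeating every row of $\matr{P}$ twice. Then $\bar{\matr{P}}$ is $\delta$-admissible with column sums $2\bm{\ell}$, and
\begin{align}
  \bar{\matr{Q}}=\matr{Q}(\bar{\matr{P}}),\qquad
  \matr{S}_{\bar{\matr{P}}}=\matr{S}_{\matr{P}}.
  \label{eq:doubling}
\end{align}

In the next two propositions, $m$ and $\delta$ are fixed, $\matr{P}$ runs through any sequence of $\delta$-admissible $n\times m$ matrices with $n\to\infty$, and $\matr{Q}=\matr{Q}(\matr{P})$.

\begin{proposition}
\label{prop:perm}
We have
\begin{align}
  \Pr(\mathcal{E})&\sim\sqrt{\frac{n}{(2\pi)^{m-1}\,\ell_1\cdots\ell_m\,\Delta}},
  \label{eq:llt}\\
  \perm(\matr{Q})&\sim\e^{-n}\sqrt{2\pi n/\Delta}.
  \label{eq:perm}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:perm} for~\eqref{eq:llt}. Inserting it into~\eqref{eq:labels}, together with Stirling's formula $\bm{\ell}!/\bm{\ell}^{\bm{\ell}}\sim\e^{-n}\sqrt{(2\pi)^m\ell_1\cdots\ell_m}$, gives~\eqref{eq:perm}.
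\end{proof}

\begin{proposition}
\label{prop:double}
If $\sigma$ follows the Gibbs distribution of $\bar{\matr{Q}}$, then $\E\bigl[2^{d(\sigma)}\bigr]\sim\e^{\tau/2}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:double}.
\end{proof}

We can now evaluate both factors in~\eqref{eq:split}.

\begin{theorem}[Wu and Vontobel]
\label{thm:main}
Under Assumption~\ref{ass:block}, with the spectral ratios of Definition~\ref{def:critical}, as $n\to\infty$,
\begin{align*}
  \frac{\perm(\matr{A})}{\permB(\matr{A})}
  \sim\sqrt[4]{\frac{\pi n}{\e}}\cdot
  \prod_{i=2}^{m}\sqrt[4]{\frac{\e^{-\rho_i}}{1-\rho_i}} .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scaling}, we may replace $\matr{A}$ by its scaling $\matr{Q}=\matr{Q}(\matr{P})$. By~\eqref{eq:doubling}, the estimate~\eqref{eq:perm} also applies to $\bar{\matr{Q}}$, with $2n$ in place of $n$ and the same $\Delta$. Lemma~\ref{lem:double} and Proposition~\ref{prop:double} then give
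\begin{align*}
  \frac{\perm(\matr{Q})^2}{\permB(\matr{Q})^2}
  \sim\frac{\e^{-2n}\cdot2\pi n/\Delta}{\e^{-2n}\sqrt{4\pi n/\Delta}\cdot\e^{\tau/2}}
  =\sqrt{\frac{\pi n}{\Delta\,\e^{\tau}}}.
\end{align*}
Take square roots and substitute~\eqref{eq:tau}, recalling that $\rho_1=1$.
\end{proof}

Row types entered only through Lemma~\ref{lem:scaling}, and so they can be dropped.

\begin{corollary}
\label{cor:columns}
Fix $m$, $\beta>0$, and $0<b_{\min}\le b_{\max}$. Let $\matr{A}$ be an $n\times n$ matrix with entries in $[b_{\min},b_{\max}]$ whose columns form $m$ groups of identical columns, each of size at least $\beta n$. Then~\eqref{eq:main} holds as $n\to\infty$, where $\rho_i$ is the square of the $i$-th largest singular value of the doubly stochastic scaling $\matr{Q}$ of $\matr{A}$.
\end{corollary}

\begin{proof}
Identical columns of $\matr{A}$ become proportional columns of $\matr{Q}$ with sum $1$, so they remain identical. Thus $\matr{Q}=\matr{Q}(\matr{P})$, where $p_{r,j}$ is the sum of the entries of row $r$ in group $j$. The argument for~\eqref{eq:delta} in Appendix~\ref{app:scaling} shows that $\matr{P}$ is $\delta$-admissible with $\delta=\beta(b_{\min}/b_{\max})^2$. Moreover, $\matr{Q}\matr{Q}^{\T}=\matr{P}\matr{L}^{-1}\matr{P}^{\T}$ has the same nonzero eigenvalues as $\matr{S}_{\matr{P}}$. The computation in the proof of Theorem~\ref{thm:main} now applies unchanged.
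\end{proof}

\section{Validation on Small Instances}
\label{sec:check}

Lemmas~\ref{lem:double} and~\ref{lem:labels} and Eq.~\eqref{eq:exact} in Appendix~\ref{app:double} are exact, so they can be tested by hand, using the function $F$ in~\eqref{eq:F}.
\begin{itemize}
  \item For the all-one matrix, they give $\permB(\matr{A})^2=4^{-n}(2n)!\,F(n,n)$, which equals $1,3,21,282,6210$ for $n=1,\dots,5$. The cycle formula of~\cite[Proposition~2]{NV} yields the same five values.
  \item For $n=m=2$ and rows $(p,q)$ and $(q,p)$ with $p+q=1$, we have $F(0,1)=1$ and $F(1,1)=2$, and they give $p^4+p^2q^2+q^4$. This agrees with~\eqref{eq:def}, since half of the covers have permanent $(p^2+q^2)^2$ and the others have permanent $p^4+q^4$.
\end{itemize}

\section{Conclusion and Outlook}
\label{sec:conclusion}

Passing to the average cover reduces the theorem of Wu and Vontobel to two estimates for independent labels. The terms $1-\rho_i$ come from the covariance of the label counts, and the terms $\e^{-1}$ and $\e^{-\rho_i}$ come from double edges.

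By Corollary~\ref{cor:columns}, the formula persists when all $n$ rows are different. The argument does require a fixed number of column types, each of linear size. Relaxing this requirement would be of interest for PML estimation.

\begin{thebibliography}{99}

\bibitem{V13}
P.~O. Vontobel, ``The Bethe permanent of a nonnegative matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, pp. 1866--1901, 2013.

\bibitem{Gurvits}
L.~Gurvits, ``Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation,'' \emph{Elec. Coll. Comp. Compl.}, 2011.

\bibitem{AR}
N.~Anari and A.~Rezaei, ``A tight analysis of Bethe approximation for permanent,'' in \emph{Proc. IEEE Symp. Found. Comp. Sci.}, 2019, pp. 1434--1445.

\bibitem{V12}
P.~O. Vontobel, ``The Bethe approximation of the pattern maximum likelihood distribution,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012, pp. 2012--2016.

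\bibitem{ACSS}
N.~Anari, M.~Charikar, K.~Shiragur, and A.~Sidford, ``The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood,'' in \emph{Proc. 34th Conf. Learn. Theory}, 2021, pp. 93--158.

\bibitem{NV}
K.~S. Ng and P.~O. Vontobel, ``Double-cover-based analysis of the Bethe permanent of non-negative matrices,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022.

\bibitem{WV}
B.~Wu and P.~O. Vontobel, ``Double-cover-based analysis of the Bethe permanent of block-structured positive matrices,'' arXiv:2601.17508, 2026.

\bibitem{HKV}
Y.~Huang, N.~Kashyap, and P.~O. Vontobel, ``Degree-$M$ Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, pp. 5289--5308, 2024.

\bibitem{BBK}
A.~B\'ek\'essy, P.~B\'ek\'essy, and J.~Koml\'os, ``Asymptotic enumeration of regular matrices,'' \emph{Studia Sci. Math. Hungar.}, vol.~7, pp. 343--353, 1972.

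\bibitem{Bollobas}
B.~Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{Europ. J. Combin.}, vol.~1, pp. 311--316, 1980.

\bibitem{McC}
P.~McCullagh, ``An asymptotic approximation for the permanent of a doubly stochastic matrix,'' \emph{J. Stat. Comput. Simul.}, vol.~84, no.~2, pp. 404--414, 2014.

\bibitem{DW}
A.~Divoux and S.~Wang, ``The maximum number of Hamiltonian cycles in tournaments,'' arXiv:2610.23755, 2026.

\bibitem{OS}
A.~Ottolini and S.~Starr, ``Pal's permanent conjecture: proof for block-uniform matrices,'' arXiv:2605.25274, 2026.

\bibitem{FLLJ}
L.~Feng, G.~Lv, X.~Li, and Y.~Jin, ``Volume-refined achievability and converse approximations for noisy permutation channels,'' arXiv:2605.25699, 2026.

\bibitem{DLP}
D.~Duan, H.~Lyu, and W.~Powell, ``Poisson contingency tables, Gibbs permutations, and entropic optimal transport,'' arXiv:2610.14616, 2026.

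\bibitem{Sinkhorn}
R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Ann. Math. Statist.}, vol.~35, no.~2, pp. 876--879, 1964.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp. 13--30, 1963.

\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:perm}}
\label{app:perm}

It remains to prove~\eqref{eq:llt}. For $m=1$ both sides equal $1$, so let $m\ge2$. Let $\bm{X}_r\in\{0,1\}^{m-1}$ list the indicators of the events $Y_r=j$ for $j<m$. Then $\mathcal{E}$ is the event that $\sum_r\bm{X}_r$ equals its mean. Let $\matr{C}_r$ be the covariance matrix of $\bm{X}_r$, let $\matr{C}\defeq\sum_r\matr{C}_r$, and let $\varphi_r$ be the characteristic function of $\bm{X}_r-\E\bm{X}_r$. Fourier inversion gives
\begin{align}
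  \Pr(\mathcal{E})=\frac{1}{(2\pi\sqrt{n})^{m-1}}\int_{\R^{m-1}}f_n(\bm{x})\,\mathrm{d}\bm{x},
  \label{eq:fourier}
\end{align}
where $f_n(\bm{x})\defeq\prod_r\varphi_r(\bm{x}/\sqrt{n})$ if $\bm{x}/\sqrt{n}\in[-\pi,\pi]^{m-1}$, and $f_n(\bm{x})\defeq0$ otherwise.

We compare $f_n$ with $g_n(\bm{x})\defeq\exp(-\bm{x}^{\T}\matr{C}\bm{x}/(2n))$. Since the $\bm{X}_r$ are bounded, for fixed $\bm{x}$ and uniformly in $r$,
\begin{align*}
  \log\varphi_r(\bm{x}/\sqrt{n})=-\bm{x}^{\T}\matr{C}_r\bm{x}/(2n)+O(n^{-3/2}).
\end{align*}
Hence $f_n-g_n\to0$ pointwise. Next, with $\theta_m\defeq0$,
\begin{align*}
  \bm{\theta}^{\T}\matr{C}_r\bm{\theta}
  &=\sum_{j<j'\le m}p_{r,j}\,p_{r,j'}\,(\theta_j-\theta_{j'})^2,\\
  1-|\varphi_r(\bm{\theta})|^2
  &=4\sum_{j<j'\le m}p_{r,j}\,p_{r,j'}\sin^2\frac{\theta_j-\theta_{j'}}{2}.
\end{align*}
Keep only the terms with $j'=m$. The first expression is then seen to be at least $\delta^2\|\bm{\theta}\|_2^2$. On $[-\pi,\pi]^{m-1}$, the second is at least $4\delta^2\|\bm{\theta}\|_2^2/\pi^2$, because $|\sin(\theta/2)|\ge|\theta|/\pi$ for $|\theta|\le\pi$. So both $g_n$ and $|f_n|$ are at most $\exp(-2\delta^2\|\bm{x}\|_2^2/\pi^2)$, and dominated convergence gives $\int f_n-\int g_n\to0$.

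The integral $\int g_n=\sqrt{(2\pi n)^{m-1}/\det(\matr{C})}$ is bounded away from zero, since $g_n(\bm{x})\ge\exp(-\|\bm{x}\|_2^2/2)$. Thus~\eqref{eq:fourier} yields
\begin{align*}
  \Pr(\mathcal{E})\sim\bigl((2\pi)^{m-1}\det(\matr{C})\bigr)^{-1/2}.
\end{align*}

Finally, $\matr{C}$ is obtained by deleting the last row and column of $\matr{L}-\matr{P}^{\T}\matr{P}=\matr{L}^{1/2}(\matr{I}-\matr{S}_{\matr{P}})\matr{L}^{1/2}$. The symmetric matrix $\matr{I}-\matr{S}_{\matr{P}}$ has eigenvalues $0,1-\rho_2,\dots,1-\rho_m$ and unit null vector $\bm{v}=\sqrt{\bm{\ell}/n}$. Its adjugate is therefore $\Delta\,\bm{v}\bm{v}^{\T}$, whose $(m,m)$ entry is $\Delta\,\ell_m/n$. Hence $\det(\matr{C})=\ell_1\cdots\ell_m\,\Delta/n$, which proves~\eqref{eq:llt}.\qed

\section{Proof of Proposition~\ref{prop:double}}
\label{app:double}

Generate $\sigma$ by applying Lemma~\ref{lem:labels} to $\bar{\matr{P}}$. The twin rows $(r,1),(r,2)$ receive labels $Y_{r,1},Y_{r,2}$, and we condition on the event $\bar{\mathcal{E}}$ that each label $j$ occurs $2\ell_j$ times. Put
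\begin{align*}
  Z_j\defeq\bigl|\{r: Y_{r,1}=Y_{r,2}=j\}\bigr|,\qquad
  W\defeq\sum_{j\in[m]}\frac{Z_j}{2\ell_j}.
\end{align*}
On $\bar{\mathcal{E}}$, we have $0\le Z_j\le\ell_j$ and so $0\le W\le m/2$.

\subsection{Averaging over the matchings}

Fix labels in $\bar{\mathcal{E}}$. Twin columns have the same type, so only the $Z_j$ twin pairs labeled $j$ can form double edges in the columns of type $j$. Any $s$ given pairs among them all do so with probability $\prod_{a=0}^{s-1}(2\ell_j-1-2a)^{-1}$. Indeed, suppose that $a$ of them have formed double edges and that the first row of the next pair has been matched. Its twin must then hit one particular column among the $2\ell_j-1-2a$ free ones.

Now $2^{d(\sigma)}$ is the number of subsets of the set of double edges, and the $m$ matchings are independent. Therefore
\begin{align}
  \E\bigl[2^{d(\sigma)}\bigr]
  &=\E\Bigl[\,\prod_{j\in[m]}F(Z_j,\ell_j)\Bigm|\bar{\mathcal{E}}\Bigr],
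  \label{eq:exact}\\
  F(z,\ell)&\defeq\sum_{s\ge0}\frac{1}{s!}\prod_{a=0}^{s-1}\frac{z-a}{2\ell-1-2a}.
  \label{eq:F}
\end{align}
For integers $0\le z\le\ell$, each product in~\eqref{eq:F} lies in $[0,1]$: it vanishes if $s>z$, and otherwise all its factors lie in $[0,1]$. For fixed $s$, it equals $(z/(2\ell))^s+O(1/\ell)$ uniformly in $z$. As $\sum_s1/s!$ converges, $F(z,\ell)=\e^{z/(2\ell)}+o(1)$ uniformly in $z$ when $\ell\to\infty$. Since $\ell_j\ge\delta n$, we obtain
\begin{align}
  \E\bigl[2^{d(\sigma)}\bigr]=\E\bigl[\e^{W}\bigm|\bar{\mathcal{E}}\bigr]+o(1).
  \label{eq:W}
\end{align}

\subsection{Averaging over the labels}

Before conditioning, $W$ is a sum of $n$ independent terms with values in $[0,1/(2\delta n)]$, one for each twin pair. By~\eqref{eq:tau}, its mean is $\sum_{r,j}p_{r,j}^2/(2\ell_j)=\tau/2$. Also, \eqref{eq:llt} for $\bar{\matr{P}}$ gives $1/\Pr(\bar{\mathcal{E}})=O(n^{(m-1)/2})$, because $\Delta\le1$ and $\ell_j\le n$. For every fixed $\varepsilon>0$, Hoeffding's inequality thus implies
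\begin{align*}
  \Pr\bigl(|W-\tau/2|\ge\varepsilon\bigm|\bar{\mathcal{E}}\bigr)
  \le\frac{2\exp(-8\delta^2\varepsilon^2n)}{\Pr(\bar{\mathcal{E}})}\to0.
\end{align*}
On $\bar{\mathcal{E}}$, both $W$ and $\tau/2$ lie in $[0,m/2]$. Hence the right-hand side of~\eqref{eq:W} is $\e^{\tau/2}+o(1)\sim\e^{\tau/2}$.\qed

\section{Critical Points and Sinkhorn Scaling}
\label{app:scaling}

We prove Lemma~\ref{lem:scaling}. Let $\bm{y}$ be the positive unit eigenvector of $\matr{S}=\matr{G}^{\T}\matr{G}$, and let $\bm{x}\defeq\matr{G}\bm{y}$. Since $\lambda_1$ is simple, its differential is $\bm{y}^{\T}(\mathrm{d}\matr{S})\bm{y}=2\bm{x}^{\T}(\mathrm{d}\matr{G})\bm{y}$. The entries of $\matr{G}$ are $g_{i,j}=b_{i,j}\sqrt{t_iu_j}$, and so
\begin{align*}
  \frac{\partial\lambda_1}{\partial\log t_i}=x_i^2,\qquad
  \frac{\partial\lambda_1}{\partial\log u_j}=\lambda_1y_j^2.
\end{align*}
It follows that~\eqref{eq:critical} is equivalent to
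\begin{align}
  \matr{G}\sqrt{\bm{\ell}}=\sqrt{\bm{k}},\qquad
  \matr{G}^{\T}\sqrt{\bm{k}}=\sqrt{\bm{\ell}}.
  \label{eq:balanced}
\end{align}
Indeed, \eqref{eq:critical} gives $\sqrt{\bm{k}}=\sqrt{\eta}\,\bm{x}$, $\sqrt{\bm{\ell}}=\sqrt{\eta}\,\bm{y}$, and $\matr{G}^{\T}\bm{x}=\bm{y}$, hence~\eqref{eq:balanced}. Conversely, \eqref{eq:balanced} implies that $\matr{S}$ fixes $\sqrt{\bm{\ell}}$. Then $\lambda_1=1$, $\bm{y}=\sqrt{\bm{\ell}/n}$, and $\bm{x}=\sqrt{\bm{k}/n}$, which is~\eqref{eq:critical} with $\eta=n$.

Multiply the rows of type $i$ of $\matr{A}$ by $\sqrt{t_i/k_i}$ and the columns of type $j$ by $\sqrt{u_j/\ell_j}$. The resulting scaling $\matr{Q}$ has the value $g_{i,j}/\sqrt{k_i\ell_j}$ on block $(i,j)$, and~\eqref{eq:balanced} says exactly that $\matr{Q}$ is doubly stochastic. In the scaling provided by Sinkhorn's theorem, equal rows receive equal factors, because their scaled sums agree, and likewise for columns. That scaling is therefore of the above form, so a critical point exists.

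At any critical point, put $p_{r,j}\defeq g_{i,j}\sqrt{\ell_j/k_i}$ for each row $r$ of type $i$. Then $\matr{P}$ has row sums $1$ and column sums $\bm{\ell}$, and we have $\matr{Q}(\matr{P})=\matr{Q}$ and $\matr{S}_{\matr{P}}=\matr{G}^{\T}\matr{G}$.

It remains to bound $p_{r,j}$ from below. Let the entries of $\matr{A}$ lie in $[b_{\min},b_{\max}]$, and put $\kappa\defeq(b_{\min}/b_{\max})^2$. Row and column factors cancel in cross-ratios, so $p_{r,j}\,p_{r',j'}\ge\kappa\,p_{r,j'}\,p_{r',j}$. Summing over $r'\in[n]$ and $j'\in[m]$ gives
\begin{align}
  n\,p_{r,j}\ge\kappa\,\ell_j.
  \label{eq:delta}
\end{align}
We may thus take $\delta\defeq\kappa\inf_{n,j}(\ell_j/n)$, which is positive by Assumption~\ref{ass:block}.\qed

\end{document}
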